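# The Price of Prompt Interference: What Mini-Batch Updates Can and Cannot Protect in Pass@k Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Because prompts share parameters, training a language model for pass@$k$ can lower its pass@1. Suggested remedies include weight clipping, agreement-based filtering and gradient surgery. We determine the best worst-case guarantee that such remedies can offer over a whole training run. We consider all rules that map a bounded batch of rewards and score vectors to an update and that, like policy gradient, respond linearly to weak signals. For every such rule, the worst-case losses in pass@1 and pass@$k$ sum to at least $\Delta_k=(1-1/k)\,k^{-1/(k-1)}$, whatever the batch size. Fixed mixtures of the two gradients attain every point of this frontier. Gradient surgery on independent batches can instead drive both metrics from nearly one to nearly zero. For the entire pass@$k$ curve, adaptivity does help. As the range of $k$ grows, the optimal worst-case loss tends to $1/2$ and is approached by a simple median rule, while the loss of every per-prompt reweighting tends to $1$. Finally, without linear response, the optimal loss of a non-stalling rule with $R$ rollouts is $\Theta(1/R)$.

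## 1 Introduction

**Pass@$k$ and prompt interference.** The pass@$k$ metric is the probability that a verifier accepts at least one of $k$ sampled responses [2]. It can be optimized directly by policy gradient [3, 4], sometimes at the expense of pass@1. Barakat, Chakraborty, Pahwa and Bedi [1] traced this effect to *prompt interference*. The two gradients are parallel on each prompt, but pass@$k$ favors hard prompts, so their averages can form an obtuse angle. A small pass@$k$ step then lowers pass@1.

**From diagnosis to mitigation.** The analysis in [1] concerns one step of one algorithm. Its authors leave multi-step training open and suggest three remedies: clipping the prompt weights, downweighting prompts that disagree with pass@1, and guarding the update with the pass@1 gradient. With exact gradients, a guard keeps both metrics from decreasing. A training algorithm, however, sees only a finite batch of rollouts.

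**Open question.** Analyzing remedies one at a time cannot reveal whether a better one exists. We ask for the optimum.

> *How much pass@1 and pass@$k$ must a mini-batch update rule risk losing over a training run, and which rules lose the least?*

**Key insight.** When the gradient signal is small relative to the sampling noise, the mean of any mini-batch rule is approximately affine in that signal. A rule that follows weak signals therefore has an *exchange rate* between prompts, even if it was designed never to trade one for another. We show that every path that breaks even at these rates can be approximated by a training trajectory, in either direction. One direction loses pass@$k$ and the other loses pass@1. The exchange rates cancel when the two losses are added.

Our contributions are the following.

- **The exact frontier.** For every rule that responds to weak signals, the worst-case degradations satisfy $\delta_1+\delta_k\ge\Delta_k$. Fixed mixtures attain equality with $k$ rollouts (Theorem 4.1).
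- **Collapse under gradient surgery.** A pass@1 guard, PCGrad and MGDA, applied to independent batches of any size, have $\delta_1=\delta_k=1$ (Theorem 4.2).
- **Protecting the whole curve.** Training at the $k$ for which half of the batch is solved is asymptotically minimax optimal. No per-prompt reweighting comes close (Theorem 4.3).
- **The role of linear response.** Rules that only need to avoid stalling can reduce the total degradation to order $1/R$ with $R$ rollouts, and no further (Theorem 4.4).

**Relation to stochastic multi-objective optimization.** Mini-batch versions of particular surgery methods are known to be biased and can fail to converge [8–10]. In experiments they often do no better than fixed weights [13, 14]. Theorem 4.1 bounds a whole class of rules at once, with an exact constant that does not decay with the batch size. Appendix A discusses further related work.

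## 2 Preliminaries

**Pass@$k$ objectives.** An *instance* consists of a prompt distribution $\mathcal D$, a policy $\pi_\theta$ with $\theta\in\mathbb R^d$, and a verifier $r(x,y)\in\{0,1\}$. Randomized verifiers are included, since an independent uniform variable can be appended to the response.

Write $s=\nabla\log\pi_\theta(y|x)$ for the score. We use the regularity assumption of [1] with fixed constants: for all $x$ and $\theta$,
$$\mathbb E\|s\|^2\le1,\qquad \mathbb E\|\nabla^2\log\pi_\theta(y|x)\|\le2.$$
Let $p_\theta(x)$ be the success probability, $f_k(p)=1-(1-p)^k$ and $w_k=f_k'$. Then
$$J_k(\theta)=\mathbb E_x f_k(p_\theta(x)),\qquad g_k:=\nabla J_k=\mathbb E_x[w_k(p_\theta(x))\nabla p_\theta(x)].$$
The gradient $g_k$ is bounded and Lipschitz [1, Appendix F]. A *rollout* on a prompt returns the pair $(r,s)$ of a sampled response. From $k$ rollouts on one fresh prompt, the leave-one-out estimator [3]
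$$Z_k=\sum_{i=1}^k r_is_i\prod_{l\ne i}(1-r_l)$$
satisfies $\mathbb EZ_k=g_k$ and $\mathbb E\|Z_k\|^2\le k$.

**Update rules.** A *rule* draws prompts independently from $\mathcal D$, makes at most $R$ rollouts on them, and outputs $U\in\mathbb R^d$. It may be randomized, adaptive and discontinuous. Its only inputs are the rewards and scores, grouped by draw. We require $\mathbb E\|U\|^2\le V$ for some finite $V$ that does not depend on the instance or on $\theta$.

**Degradation.** Training iterates $\theta_{t+1}=\theta_t+\eta U_t$. We study its small-step limit, the *mean flow*
$$\dot\theta=u(\theta):=\mathbb E_\theta U .$$
The *worst-case degradation* of pass@$k$ under a rule is
$$\delta_k=\sup\big[J_k(\theta(0))-J_k(\theta(t))\big]\in[0,1].$$
The supremum is over instances, solutions of the mean flow, and times $t\ge0$.

In all our constructions $u$ is Lipschitz. The sampled iterates then converge in probability to the mean flow as $\eta\to0$, uniformly on bounded time intervals [19]. Our lower bounds therefore also hold for sampled training with small step sizes, up to an arbitrarily small error.

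## 3 Exchange Rates between Prompts

We probe a rule with one-parameter problems whose signal is weak. Let $\phi(z)=1/(1+e^{-z})$. For $m,v\in\mathbb R^n$ and $\sigma\in[\frac12,1]^n$, consider $n$ equally likely prompts on which
$$s\sim\mathcal N(0,\sigma_x^2),\qquad \mathbb P(r=1\mid s)=\phi\big(m_x+v_xs/\sigma_x^2\big).\tag{1}$$
This is the rollout law of a Gaussian policy $y\sim\mathcal N(\sigma_x\theta,1)$ at $\theta=0$. To leading order, $m_x$ is the log-odds of success and $v_x$ is its derivative in $\theta$. We call $m$ a *profile* and put $J_k[m]=\frac1n\sum_xf_k(\phi(m_x))$. Let $u(m,\sigma,v)$ be the mean update under (1).

**Proposition 3.1 (Weak-signal expansion).** *For every rule there is a locally Lipschitz function $\rho(m,\sigma)\in\mathbb R^n$ such that, uniformly on compact sets,*
$$u(m,\sigma,v)=u(m,\sigma,0)+\langle\rho(m,\sigma),v\rangle+O(\|v\|^2).$$

The entries of $\rho$ are the rule's exchange rates.

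**Definition 3.2 (Responsive rule).** A rule is *responsive* if $u(m,\sigma,0)=0$ and $\rho_x(m,\sigma)>0$ for all $n,m,\sigma$ and $x$.

In words, suppose that one prompt can be slightly improved and all others are indifferent. A responsive rule moves in the improving direction at a speed proportional to the signal. The constant of proportionality can be arbitrarily small.

**Proposition 3.3 (A sufficient condition).** *Suppose that, for $d=1$, a rule applies a fixed function to a batch of fixed shape. Suppose this function is odd in the vector of scores, nondecreasing in each $(2r_j-1)s_j$, and not almost everywhere zero. Then the rule is responsive.*

**Discussion of the condition.** Call an estimator $\sum_iA_i(r)s_i$ on one prompt *standard* if its advantages are nonnegative on correct rollouts, nonpositive on incorrect ones, and not identically zero. Examples are $Z_k$ and the group-centered and group-standardized estimators.

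The condition is preserved when such estimates are combined by a nontrivial map that is odd and nondecreasing in each argument. In dimension one this covers weight clipping, gradient clipping, normalization, and the removal of prompts that disagree with the estimated pass@1 gradient. It also covers the surgery methods of Section 4.2, with shared or independent batches.

The next result turns exchange rates into training trajectories.

**Proposition 3.4 (Steering).** *Let a rule be responsive. Let $(m,\sigma):[0,T]\to\mathbb R^n\times[\frac12,1]^n$ be a Lipschitz path with*
$$\langle\rho(m(\tau),\sigma(\tau)),m'(\tau)\rangle\ge0\quad\text{for almost every }\tau.\tag{2}$$
*For every $\varepsilon>0$, there is a one-parameter Gaussian policy with a verifier on $n$ prompts such that the following holds. The mean flow goes, in finite time, from success probabilities within $\varepsilon$ of $\phi(m_x(0))$ to success probabilities within $\varepsilon$ of $\phi(m_x(T))$. In particular,*
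$$\delta_k\ge J_k[m(0)]-J_k[m(T)]\qquad\text{for every }k.$$
*If $\sigma\equiv\mathbf 1$, the policy is $\mathcal N(\theta,1)$ on every prompt.*

## 4 Minimax Degradation of Pass@1 and Pass@k

### 4.1 The exact frontier

For $k\ge2$, the largest possible gap between pass@$k$ and pass@1 is
$$\Delta_k=\max_{p\in[0,1]}\big(f_k(p)-p\big)=\Big(1-\frac1k\Big)k^{-1/(k-1)}.$$
For example, $\Delta_2=0.25$, $\Delta_8\approx0.65$ and $\Delta_{32}\approx0.87$.

**Theorem 4.1 (Fixed mixtures are minimax optimal).** *Let $k\ge2$.*

*(i) Every responsive rule, with any number of rollouts, satisfies*
$$\delta_1+\delta_k\ge\Delta_k .$$

*(ii) For each $\lambda\in[0,1]$, the rule $\lambda Z_1+(1-\lambda)Z_k$ is responsive and has*
$$\delta_1=(1-\lambda)\Delta_k,\qquad\delta_k=\lambda\Delta_k .$$

**Discussion.** Every responsive rule is matched or beaten on both guarantees by a fixed mixture, which can be computed from $k$ rollouts on one prompt. Larger batches and estimates of the interference kernel cannot improve the frontier.

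The two endpoints address the questions of [1]. Plain pass@$k$ training has worst-case pass@1 loss exactly $\Delta_k$. A responsive rule that never lowers pass@1 protects pass@$k$ no better than plain pass@1 training does.

The lower bound uses responsiveness only at $\sigma=\mathbf 1$. The same proof gives the frontier for any pair $j<k$, with $\max_p(f_k-f_j)$ in place of $\Delta_k$.

**Remark (Fading memory).** The lower bound uses the batch size only through Lemma C.1. It therefore extends to any responsive mean update $u=\sum_Ru_R$ in which $u_R$ comes from a rule with $R$ rollouts and second moment at most $V_R$, provided $\sum_RR^2\sqrt{V_R}<\infty$. This allows old samples to have an exponentially decaying influence.

### 4.2 Gradient surgery can lose everything

Let $\hat g_1$ and $\hat g_k$ each be an average of $B$ independent copies of a standard estimator, with the two batches independent. Let $\Pi(a;b)$ be the projection of $a$ onto $\{z:\langle z,b\rangle\ge0\}$. We consider three rules:

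- the pass@1 guard $\Pi(\hat g_k;\hat g_1)$, as in A-GEM [7];
- PCGrad [5], which outputs $\Pi(\hat g_k;\hat g_1)+\Pi(\hat g_1;\hat g_k)$;
- MGDA [6], which outputs the shortest vector on the segment $[\hat g_1,\hat g_k]$.

With exact gradients, each output has nonnegative inner product with both $g_1$ and $g_k$.

**Theorem 4.2 (Collapse at every batch size).** *For each of these rules, every $B\ge1$ and every $\varepsilon>0$, there is a one-parameter instance with two prompts on which the mean flow takes both success probabilities from above $1-\varepsilon$ to below $\varepsilon$. Hence $\delta_1=\delta_k=1$.*

**Discussion.** Of two equally hard prompts, these rules give less weight to the one with noisier scores. They accept a loss on the noisy prompt in return for a smaller gain on the quiet one. If the prompts take turns being noisy, both decline. Adding the guard thus raises the worst-case pass@1 loss from $\Delta_k$ to $1$.

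### 4.3 Protecting the entire pass@k curve

The number of attempts at deployment is often unknown, so we now seek to control $\max_{k\le K}\delta_k$.

A *per-prompt reweighting* is a rule with mean $\mathbb E_x[w(p_\theta(x))\nabla p_\theta(x)]$, where $w$ is continuous on $[0,1]$ and positive on $(0,1)$. Every standard estimator is of this kind (cf. [15]). So is every fixed mixture of pass@$k$ gradients, including MaxRL [16].

**The median rule.** Fix an odd $N$. Draw $N$ prompts and make $K$ rollouts on each. Let $I_k$ indicate that exactly half of the first $N-1$ prompts are solved within their first $k$ attempts. Output
$$U=\sum_{k=1}^KI_kZ_k,$$
where each $Z_k$ is computed on the last prompt.

**Theorem 4.3 (The value of the whole curve is one half).** *Let $K\ge2$.*

*(i) Every responsive rule has $\max_{k\le K}\delta_k\ge\Delta_K/2=\frac12-O\big(\frac{\log K}K\big)$.*

*(ii) The median rule is responsive and has*
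$$\max_{k\le K}\delta_k\le\frac12+\sqrt{\frac{\log(K+1)}{2N}} .$$

*(iii) If $K\ge M^{2M}$ for an integer $M\ge2$, every per-prompt reweighting has*
$$\max_{k\le K}\delta_k\ge1-\frac{2+\log M}M .$$

**Discussion.** As $K\to\infty$, the minimax degradation tends to $1/2$ over responsive rules and to $1$ over per-prompt reweightings. Barakat et al. suggested that methods which use the prompt distribution could outperform methods that handle each prompt separately. For responsive rules and worst-case degradation, Theorems 4.1 and 4.3 settle this. There is no advantage for two values of $k$, and there is an asymptotic factor of two for the whole curve.

### 4.4 Beyond responsive rules

Some requirement of progress is necessary, since the rule $U=0$ loses nothing. Call a rule *non-stalling* if $u(\theta)\ne0$ whenever some direction has positive inner product with both $g_1$ and $g_k$. This places no condition on speed.

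**Theorem 4.4 (Optimal degradation without linear response).** *Let $k\ge2$. Every non-stalling rule with $R$ rollouts satisfies*
$$\delta_1+\delta_k\ge\frac1{480R}.$$
*For every $R\ge6k$, some non-stalling rule with $R$ rollouts satisfies $\delta_1+\delta_k\le7/R$.*

**Discussion.** Responsiveness is thus essential to Theorem 4.1, and zero degradation is impossible for any non-stalling rule. The upper bound uses the mean update
$$u=\kappa^3\|g_1\|^2g_1+P(J_1)^2\|g_k\|^2g_k,\tag{3}$$
where $\kappa>0$ is small and the polynomial $P$ vanishes on a fine grid. Pass@1 cannot cross a grid level downward. Because the update is cubic in the gradients, crossing a level upward costs very little pass@$k$. The cubic scaling also makes the rule slow when gradients are small.

**Practical implications.**

(i) *For one target $k$, mix.* To cap the pass@1 loss at $\varepsilon\le\Delta_k$, give the pass@$k$ gradient weight $\varepsilon/\Delta_k$.

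(ii) *Monitor the metrics themselves.* An update that agrees with both estimated gradients on every batch can still lower both true objectives.

(iii) *For a range of $k$, adapt to the batch.* Training near the median number of attempts gives a guarantee that fixed reweighting cannot.

## 5 Conclusion and Future Work

We computed the minimax cost of prompt interference for responsive mini-batch rules. Fixed mixing is optimal for two metrics, and the median rule is asymptotically optimal for the whole curve. Giving up linear response reduces the cost to order $1/R$. Natural next steps are to find the frontier under a limit on training time, to determine the exact whole-curve value at finite $K$, and to test the median rule on language models.

## References

[1] A. Barakat, S. Chakraborty, K. Pahwa, A. S. Bedi. Prompt interference in LLM post-training: Why pass@k optimization can degrade pass@1. arXiv:2602.21189, 2026.

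[2] M. Chen et al. Evaluating large language models trained on code. arXiv:2107.03374, 2021.

[3] Y. Tang, K. Zheng, G. Synnaeve, R. Munos. Optimizing language models for inference time objectives using reinforcement learning. ICML, 2025.

[4] C. Walder, D. Karkhanis. Pass@K policy optimization: Solving harder reinforcement learning problems. NeurIPS, 2025.

[5] T. Yu et al. Gradient surgery for multi-task learning. NeurIPS, 2020.

[6] J.-A. Désidéri. Multiple-gradient descent algorithm (MGDA) for multiobjective optimization. *Comptes Rendus Mathématique*, 2012.

[7] A. Chaudhry, M. Ranzato, M. Rohrbach, M. Elhoseiny. Efficient lifelong learning with A-GEM. ICLR, 2019.

[8] S. Liu, L. N. Vicente. The stochastic multi-gradient algorithm for multi-objective optimization and its application to supervised machine learning. *Annals of Operations Research*, 2021.

[9] S. Zhou et al. On the convergence of stochastic multi-objective gradient manipulation and beyond. NeurIPS, 2022.

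[10] H. Fernando et al. Mitigating gradient bias in multi-objective learning: A provably convergent stochastic approach. arXiv:2210.12624, 2022.

[11] L. Chen, H. Fernando, Y. Ying, T. Chen. Three-way trade-off in multi-objective learning: Optimization, generalization and conflict-avoidance. arXiv:2305.20057, 2023.

[12] C. Huang, L. Chen. Regularity-aware stochastic MGDA with adaptive per-iterate conflict-avoidant update. arXiv:2607.15412, 2026.

[13] V. Kurin et al. In defense of the unitary scalarization for deep multi-task learning. NeurIPS, 2022.

[14] D. Xin et al. Do current multi-task optimization methods in deep learning even help? NeurIPS, 2022.

[15] D. Davis, B. Recht. What is the objective of reasoning with reinforcement learning? Preprint, 2025.

[16] F. Tajwar et al. Maximum likelihood reinforcement learning. arXiv:2602.02710, 2026.

[17] Y. Liu. There is no free lunch in RLVR: Every pass@1 gain has a pass@k price. arXiv:2610.39295, 2026.

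[18] Y. He, K. Li, Q. Li, L. Jiang. Solvable yet lost: A sharp theory of learning from binary rewards. arXiv:2612.42525, 2026.

[19] H. Kushner, G. Yin. *Stochastic Approximation and Recursive Algorithms and Applications*. Springer, 2003.

[20] K. Hirano, J. Porter. Impossibility results for nondifferentiable functionals. *Econometrica*, 2012.

[21] A. Ageev, M. Sviridenko. Pipage rounding: A new method of constructing algorithms with proven performance guarantee. *Journal of Combinatorial Optimization*, 2004.

[22] D. Davidson, J. McKinsey, P. Suppes. Outlines of a formal theory of value, I. *Philosophy of Science*, 1955.

[23] P. Halmos. The theory of unbiased estimation. *Annals of Mathematical Statistics*, 1946.

## Appendix A: Related Work

**Pass@$k$ trade-offs.** The closest work is [1], whose setting we adopt. Liu [17] studies exponential tilts over shared strategies and computes a trade-off frontier for a given instance. He et al. [18] find sharp conditions under which group-based updates permanently lose prompts in linear autoregressive models. These papers fix a model and a family of updates. We optimize over the update rule and take the worst case over instances.

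**Stochastic gradient surgery.** The bias of stochastic MGDA is studied in [8, 10]. Zhou et al. [9] give non-convergence examples for MGDA, PCGrad and CAGrad, which are the closest precedent for Theorem 4.2. That theorem adds complete collapse, at every batch size, with Gaussian scores and with objectives that agree on each prompt. Positive results use growing batches, gradient tracking or slowly updated weights [8, 10–12]. Chen et al. [11] prove a trade-off between optimization, generalization and conflict avoidance for specific algorithms. We know of no earlier exact lower bound on degradation over a general class of rules.

**Borrowed techniques.** That the mean of an estimator is smooth in the data distribution is classical, and it underlies the impossibility results of [20]. The pairwise moves in the proof of Theorem 4.1 are a nonlinear form of pipage rounding [21]. The cycle in Theorem 4.2 is a money pump [22]. Theorem 4.4 uses the correspondence between fixed-sample estimators and polynomials [23].

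## Appendix B: Limitations

The results concern the worst case and the small-step limit. The hard instances depend on the rule. Those obtained by steering have weak signals, and the time needed to traverse them may be very long. They do not predict typical losses, and we report no experiments.

Our rules have no reference point. Constraints anchored at the initial pass@1 and penalties toward a reference policy fall outside the model. So do methods whose batch size or averaging window grows without bound.

Theorem 4.2 assumes independent batches for the two gradients. For surgery on a shared batch we prove the bound of Theorem 4.1, but not collapse. The rule (3) is an existence result, and we make no claim that it is efficient.

## Appendix C: Proofs

We write $x_j$ for the prompt on which rollout $j$ is made. By adding unused rollouts, we may assume that a rule makes exactly $R$ of them.

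### C.1 Proof of Proposition 3.1: Weak-signal expansion

**Lemma C.1.** *Consider $n$ equally likely prompts. On prompt $x$, let $s\sim\mathcal N(0,\sigma^2)$ and $\mathbb P(r=1\mid s)=\phi(h(s))$, where $\sigma\in[\frac12,1]$ and $h$ depend on $x$ and on a parameter $t$ in a convex set. Suppose that the density $q_{x,t}(r,s)$ is twice continuously differentiable in $t$ and that, for all $x$ and $t$,*
$$\|\nabla_t\log q_{x,t}\|_{L^4(q_{x,t})}\le\Lambda_1,\qquad\|\nabla_t^2\log q_{x,t}\|_{L^2(q_{x,t})}\le\Lambda_2.$$
*Then the mean update has gradient $\mathbb E_t[US_t]$, where $S_t=\sum_j\nabla_t\log q_{x_j,t}(r_j,s_j)$. This gradient has norm at most $\sqrt VR\Lambda_1$ and Lipschitz constant at most $\sqrt V(R^2\Lambda_1^2+R\Lambda_2)$.*

*Proof.* Each of these laws comes from an instance at $\theta=0$: take $y\sim\mathcal N(\sigma\theta,1)$ and accept with probability $\phi(h(\sigma y))$. Hence $\mathbb E_tU^2\le V$.

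Condition on the rule's random seed and on the sequence of drawn prompts, whose laws do not depend on $t$. Then $x_j$ is a function of the earlier observations, and the observations have joint density $Q_t=\prod_jq_{x_j,t}(r_j,s_j)$. Its derivatives are
$$\nabla Q_t=Q_tS_t,\qquad\nabla^2Q_t=Q_t(S_tS_t^\top+\nabla S_t).$$
Minkowski's inequality gives $\|S_t\|_{L^4}\le R\Lambda_1$ and $\|\nabla S_t\|_{L^2}\le R\Lambda_2$. Integrating over all the randomness and applying Cauchy–Schwarz,
$$\int|U|\,\|\nabla Q_t\|\le\sqrt VR\Lambda_1,\qquad\int|U|\,\|\nabla^2Q_t\|\le\sqrt V(R^2\Lambda_1^2+R\Lambda_2).$$
Now write the increments of $Q_t$ and $\nabla Q_t$ as integrals along a segment, multiply by $U$, and apply Fubini's theorem. This gives both claims. ∎

Apply the lemma to (1) with $t=(m,\sigma,v)$ in a compact convex set. The first two derivatives of the log-density are bounded by $C(1+s^2)$, so the hypotheses hold. Thus $u$ has a Lipschitz gradient, and Proposition 3.1 follows with $\rho=\nabla_vu|_{v=0}$. Explicitly,
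$$\rho_x(m,\sigma)=\sum_{j=1}^R\mathbb E_{v=0}\Big[U\,\mathbf 1\{x_j=x\}\,\big(r_j-\phi(m_x)\big)\frac{s_j}{\sigma_x^2}\Big].\tag{4}$$
∎

### C.2 Proof of Proposition 3.3: A sufficient condition

At $v=0$, the scores are independent centered Gaussians given the prompts and rewards. Oddness gives $u(m,\sigma,0)=0$.

In the $j$th term of (4), condition on everything except $s_j$. By monotonicity, $(2r_j-1)\mathbb E[Us_j]\ge0$, with equality only if $U$ is almost everywhere constant in $s_j$. The factor $r_j-\phi(m_x)$ is nonzero and has the sign of $2r_j-1$. So every term is nonnegative.

Suppose $\rho_x=0$. For each reward pattern, there is positive probability that this pattern occurs and all drawn prompts equal $x$. Hence, for each pattern, $U$ is almost everywhere constant in each score, and therefore in all scores jointly. Oddness makes this constant zero, a contradiction. ∎

### C.3 Proof of Proposition 3.4: Steering

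**Step 1: Making the inequality strict.** Consider the compact set of points $(m(\tau)+b\mathbf 1,\sigma(\tau))$ with $b\in[0,1]$. On it, $\langle\rho,\mathbf 1\rangle\ge c$ for some $c>0$. By (2) and the Lipschitz property of $\rho$, there is a constant $C$ with
$$\langle\rho(m+b\mathbf 1,\sigma),m'\rangle\ge-Cb$$
almost everywhere. Put $b(\tau)=b_0e^{(C+1)\tau/c}$, with $b_0>0$ so small that $b(T)\le\min(1,\varepsilon/3)$. The path $\tilde m=m+b\mathbf 1$ then satisfies
$$\langle\rho(\tilde m,\sigma),\tilde m'\rangle\ge-Cb+(C+1)b\ge b_0 .$$

**Step 2: Smoothing.** Extend $(\tilde m,\sigma)$ to $\mathbb R$ by constants. Convolve it with a smooth probability density supported in $[-\omega,\omega]$. The result $(\bar m,\bar\sigma)$ has bounded derivatives of all orders, lies within $O(\omega)$ of $(\tilde m,\sigma)$, and has $\bar\sigma\in[\frac12,1]^n$.

For $\tau\in[\omega,T-\omega]$, the velocity $\bar m'(\tau)$ is an average of values $\tilde m'(\tau')$ with $|\tau'-\tau|\le\omega$. The rates at the corresponding points differ from $\rho(\bar m(\tau),\bar\sigma(\tau))$ by $O(\omega)$. For small $\omega$, therefore,
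$$\langle\rho(\bar m,\bar\sigma),\bar m'\rangle\ge b_0/2\quad\text{on }[\omega,T-\omega].\tag{5}$$

**Step 3: Building the instance.** Let $M_x(\tau)=\int_0^\tau\bar\sigma_x$, which is an increasing bijection of $\mathbb R$. For small $\zeta>0$, define the policy and verifier on prompt $x$ by
$$y\sim\mathcal N\big(M_x(\zeta\theta)/\zeta,\,1\big),\qquad\mathbb P(r=1\mid y)=\phi\big(\bar m_x(M_x^{-1}(\zeta y))\big).$$
The verifier does not depend on $\theta$. If $\sigma\equiv\mathbf 1$, the policy is $\mathcal N(\theta,1)$.

Put $\tau=\zeta\theta$ and $z=y-M_x(\tau)/\zeta$. The score is $s=\bar\sigma_x(\tau)z$, and the second derivative of the log-policy is $\zeta\bar\sigma_x'z-\bar\sigma_x^2$. So the regularity bounds of Section 2 hold for small $\zeta$.

The function $\bar m_x\circ M_x^{-1}$ has a bounded second derivative. By Taylor's theorem, the log-odds of acceptance given $s$ is
$$\bar m_x(\tau)+\zeta\,\bar m_x'(\tau)\,s/\bar\sigma_x(\tau)^2+e_{x,\tau}(s),\qquad|e_{x,\tau}(s)|\le C'\zeta^2s^2 .$$
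Replace $e$ by $te$ with $t\in[0,1]$ and apply Lemma C.1, with $\Lambda_1=O(\zeta^2)$. This shows that deleting $e$ changes the mean update by $O(\zeta^2)$. Proposition 3.1 and responsiveness now give
$$u(\theta)=\zeta\langle\rho(\bar m,\bar\sigma),\bar m'\rangle+O(\zeta^2),$$
uniformly in $\tau$. By (5), $u$ is positive on $[\omega/\zeta,(T-\omega)/\zeta]$ for small $\zeta$. Lemma C.1 with parameter $\theta$ also shows that $u$ is Lipschitz. The flow therefore crosses this interval in finite time.

Finally, $p_\theta(x)=\phi(\bar m_x(\zeta\theta))+O(\zeta)$. Choosing first $\omega$ and then $\zeta$ small gives the required endpoints. ∎

### C.4 Proof of Theorem 4.1: The exact frontier

**(i) Lower bound.** Fix $\sigma=\mathbf 1$. Let $p_*\in(0,1)$ maximize $f_k(p)-p$, and let $m^0\in\mathbb R^n$ have all coordinates equal to $\phi^{-1}(p_*)$. Then
$$J_k[m^0]-J_1[m^0]=\Delta_k.$$

Fix $L>|\phi^{-1}(p_*)|$. Starting from $m^0$, repeat the following as long as two coordinates $i\ne j$ lie in $(-L,L)$. Hold all other coordinates fixed and solve
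$$m_i'=1,\qquad m_j'=-\rho_i(m,\mathbf 1)/\rho_j(m,\mathbf 1)$$
until $m_i$ or $m_j$ reaches $\pm L$. The equation is well posed, because $\rho$ is Lipschitz and its entries are bounded away from zero on $[-L,L]^n$.

Each stage lasts at most $2L$ and removes an interior coordinate. After at most $n-1$ stages we reach a profile $m^1$ with at most one interior coordinate. Since $f_k(p)-p\le\min(kp,1-p)$,
$$J_k[m^1]-J_1[m^1]\le1/n+ke^{-L}.$$

Along the whole path, $\langle\rho,m'\rangle=0$. So both the path and its reversal satisfy (2), and Proposition 3.4 gives
$$\delta_k\ge J_k[m^0]-J_k[m^1],\qquad\delta_1\ge J_1[m^1]-J_1[m^0].$$
Adding these yields $\delta_1+\delta_k\ge\Delta_k-1/n-ke^{-L}$. Let $n,L\to\infty$.

**(ii) Fixed mixtures.** The rule is responsive by Proposition 3.3. Its mean flow is gradient ascent on $F=\lambda J_1+(1-\lambda)J_k$, so $F$ is nondecreasing. The gap $D=J_k-J_1$ always lies in $[0,\Delta_k]$, and
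$$J_1=F-(1-\lambda)D,\qquad J_k=F+\lambda D.$$
Hence $\delta_1\le(1-\lambda)\Delta_k$ and $\delta_k\le\lambda\Delta_k$. Part (i) forces equality in both. ∎

### C.5 Proof of Theorem 4.2: Collapse

In dimension one, each rule has the form $\Psi(\hat g_1,\hat g_k)$. For the guard, PCGrad and MGDA respectively, $\Psi(a,b)$ equals
$$b\,\mathbf 1\{ab\ge0\},\qquad(a+b)\,\mathbf 1\{ab\ge0\},\qquad\operatorname{sign}(a)\min(|a|,|b|)\,\mathbf 1\{ab>0\}.$$
These maps are odd and nondecreasing in each argument. Proposition 3.3 shows that the rules are responsive.

**Step 1: The noisier prompt has the lower rate.** Take $n=2$, $m=(t,t)$, $\sigma^A=(1,\frac12)$ and $v=0$. The rewards are then independent of which prompts were drawn. The estimates $\hat g_1$ and $\hat g_k$ are independent, symmetric, and not almost surely zero. Define the odd functions
$$\psi_1(z)=\mathbb E\Psi(z,\hat g_k),\qquad\psi_k(z)=\mathbb E\Psi(\hat g_1,z).$$
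Write $Y$ for the estimate being averaged out and $Y_+=\max(Y,0)$. For $z>0$ we have:

| Rule | $\psi_1(z)$ | $\psi_k(z)$ |
|---|---|---|
| Guard | $\mathbb EY_+$ | $z\,\mathbb P(Y\ge0)$ |
| PCGrad | $z\,\mathbb P(Y\ge0)+\mathbb EY_+$ | $z\,\mathbb P(Y\ge0)+\mathbb EY_+$ |
| MGDA | $\mathbb E\min(z,Y_+)$ | $\mathbb E\min(z,Y_+)$ |

In every case $\psi_\ell(z)/z$ is nonincreasing on $(0,\infty)$ for $\ell\in\{1,k\}$, and $\psi_1(z)/z$ is not constant. With $\xi\sim\mathcal N(0,1)$, it follows that
$$H_\ell(\nu):=\frac{\mathbb E[\xi\,\psi_\ell(\nu\xi)]}{\nu}=\mathbb E\Big[\xi^2\,\frac{\psi_\ell(\nu|\xi|)}{\nu|\xi|}\Big]$$
is nonincreasing in $\nu>0$, and that $H_1$ is strictly decreasing.

Given the prompts and rewards of batch $\ell$, the estimate $\hat g_\ell$ is a centered Gaussian with variance $\nu_\ell^2=B^{-2}\sum_jA_j^2\sigma_{x_j}^2$. For a rollout $j$ in this batch with $A_j\ne0$, Gaussian regression of $s_j$ on $\hat g_\ell$ gives the conditional expectation
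$$\mathbb E[Us_j/\sigma_{x_j}^2]=A_jH_\ell(\nu_\ell)/B.$$
If $A_j=0$, this expectation is zero. Substituting in (4) and using the exchangeability of the $B$ groups,
$$\rho_x=\frac12\sum_{\ell\in\{1,k\}}\mathbb E\big[C_\ell H_\ell(\nu_\ell)\,\big|\,\text{the first prompt of batch $\ell$ is }x\big].$$
Here $C_\ell=\sum_iA_i(r_i-\phi(t))$ is summed over the first group. It is nonnegative, and it is positive exactly when that group has a nonzero advantage. The product is read as zero otherwise.

Changing the first prompt from $2$ to $1$ leaves the law of the rewards unchanged. It strictly increases $\nu_\ell$ whenever $C_\ell>0$, which happens with positive probability. Therefore $\rho_1<\rho_2$.

**Step 2: A descending cycle.** Fix $L$. By continuity and compactness, there are $c\in(0,1)$ and $h>0$ such that
$$\rho_1(m,\sigma^A)\le c\,\rho_2(m,\sigma^A)$$
for all $m$ within sup-distance $h$ of $\{(t,t):|t|\le L\}$. By symmetry, the same holds with the indices exchanged for $\sigma^B=(\frac12,1)$.

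From $m=(t,t)$ and $\sigma=\sigma^A$, follow four straight segments:

1. Change $m$ by $h(-1,c)$.
2. Change $\sigma$ to $\sigma^B$, holding $m$ fixed.
3. Change $m$ by $h(c,-1)$.
4. Change $\sigma$ back to $\sigma^A$, holding $m$ fixed.

Each segment satisfies (2), and together they lower both coordinates by $h(1-c)$. Finitely many cycles lead from $(L,L)$ to a diagonal point below $(-L,-L)$. Take $L$ large and apply Proposition 3.4. ∎

### C.6 Proof of Theorem 4.3: The whole curve

**(i) Lower bound.** Theorem 4.1 gives $\max(\delta_1,\delta_K)\ge\Delta_K/2$.

**(ii) The median rule.** Let $S(z)=\mathbb P(\mathrm{Bin}(N,z)>N/2)$. Its derivative is
$$S'(z)=N\,\mathbb P\big(\mathrm{Bin}(N-1,z)=(N-1)/2\big).$$
A fresh prompt is solved within $k$ attempts with probability $J_k$, and $I_k$ is independent of $Z_k$. Hence
$$u=\frac1N\sum_{k\le K}S'(J_k)\,g_k=\frac1N\nabla F,\qquad F=\sum_{k\le K}S(J_k).$$
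Under (1), the derivative of the success probability of prompt $x$ is $\mathbb E[rs\mid x]=\phi'(m_x)v_x+O(v_x^2)$. Since $S'$ and $w_k$ are positive on $(0,1)$, the rule is responsive.

Let $\varepsilon>\sqrt{\log(K+1)/(2N)}$ and $\beta=e^{-2N\varepsilon^2}$, so that $(K+1)\beta<1$. Suppose that some $J_k$ drops by at least $\frac12+\varepsilon$ between $\theta$ and a later point $\theta'$. Then $J_k(\theta)\ge\frac12+\varepsilon$ and $J_k(\theta')\le\frac12-\varepsilon$. Since pass@$j$ is nondecreasing in $j$, Hoeffding's inequality gives
$$F(\theta)\ge(K-k+1)(1-\beta),\qquad F(\theta')\le k\beta+K-k.$$
So $F(\theta)-F(\theta')\ge1-(K+1)\beta>0$. This contradicts gradient ascent on $F$.

**(iii) Per-prompt reweightings.** Let $W(p)=\int_0^pw\big/\int_0^1w$ and $F[m]=\frac1n\sum_xW(\phi(m_x))$. By the expansion in (ii), the rule is responsive and $\rho$ is a positive multiple of $\nabla F$.

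If $F[m^1]\ge F[m^0]$, the straight segment from $m^0$ to $m^1$ in the coordinates $W(\phi(m_x))$ satisfies (2). Hence $\delta_k\ge J_k[m^0]-J_k[m^1]$ for every $k$.

Below we apply this to profiles with real proportions and with success probabilities $0$ or $1$. To justify this, slightly decrease the solved proportion at the start, or increase it at the end, so that the inequality for $F$ becomes strict. Then approximate by finite profiles and pass to the limit.

Put $p_i=M^{-2i-1}$ and $q_i=1-W(p_i)$ for $0\le i\le M$. Then $0<q_0<\dots<q_M<1$.

*Case $q_0\le1/M$.* Start with a proportion $1-q_0$ of prompts at probability $1$ and the rest at $0$. End with all prompts at $p_0$. Both profiles have $F=1-q_0$, so
$$\delta_1\ge1-q_0-p_0\ge1-2/M.$$

*Case $q_0>1/M$.* The $M$ ratios $q_i/q_{i+1}$ have product greater than $1/M$. So for some $i<M$,
$$t:=1-q_i/q_{i+1}\le1-M^{-1/M}\le(\log M)/M.$$
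Start with all prompts at $p_i$. End with a proportion $t$ at probability $1$ and the rest at $p_{i+1}$. Both profiles have $F=1-q_i$. For $k=M^{2i+2}\le K$ we have $kp_i=M$ and $kp_{i+1}=1/M$. Therefore
$$\delta_k\ge(1-e^{-M})-(t+1/M)\ge1-\frac{2+\log M}M.$$
∎

### C.7 Proof of Theorem 4.4: Non-stalling rules

**(i) Lower bound.** Take two equally likely prompts and the policy $\mathcal N(\theta,1)$. On prompt $x$, accept $y$ with probability $c_x+b_x\sin y$, where
$$c_1=\tfrac1{8k},\qquad c_2=\tfrac78,\qquad|b_1|<\tfrac1{8k},\qquad|b_2|<\tfrac18.$$
Then $p_\theta(x)=c_x+b_xe^{-1/2}\sin\theta$. At $b=0$, the law of the observations does not depend on $\theta$. Changing measure to that law,
$$u_b(\theta)=\mathbb E_{b=0}\Big[U\prod_{j=1}^R\Big(1+b_{x_j}\sin(\theta+s_j)\,\frac{r_j-c_{x_j}}{c_{x_j}(1-c_{x_j})}\Big)\Big].$$
This is a polynomial in $b$ and a trigonometric polynomial of degree at most $R$ in $\theta$.

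If $b_1,b_2>0$, both objectives have positive derivative at $\theta=0$, so non-stalling gives $u_b(0)\ne0$. A nonzero polynomial cannot vanish on an open set. We can therefore choose
$$b_1\in\big(-\tfrac1{8k},-\tfrac1{9k}\big),\qquad b_2\in\big(\tfrac19,\tfrac18\big)$$
with $u_b(0)\ne0$. The function $u_b$ then has at most $2R$ zeros per period.

We have $p_\theta(1)\le\frac1{4k}$ and $p_\theta(2)\ge\frac34$. Hence $w_k(p_\theta(1))\ge\frac{3k}4$ and $w_k(p_\theta(2))\le\frac12$, which gives
$$b_1+b_2\ge\tfrac19-\tfrac1{16}>\tfrac1{48},\qquad\sum_xw_k(p_\theta(x))\,b_x\le-\tfrac1{12}+\tfrac1{16}=-\tfrac1{48}.$$
The derivatives $J_1'$ and $J_k'$ are these two quantities multiplied by $\frac12e^{-1/2}\cos\theta$. On $[-\pi/3,\pi/3]$ this factor exceeds $3/20$. On that interval, therefore, $J_1'\ge1/320$ and $J_k'\le-1/320$.

Since $(2\pi/3)/(2R+1)>2/(3R)$, the interval contains a closed subinterval of length $2/(3R)$ on which $u_b$ has no zero. The flow crosses it in one direction or the other. One of the two metrics drops by at least $1/(480R)$.

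**(ii) Upper bound.** Let $n=\lfloor(R-3k-1)/2\rfloor$. Since $R\ge6k\ge12$, we have $n\ge R/4-1\ge R/6$. Define
$$P(z)=\prod_{i=1}^{n-1}(z-i/n),\qquad G(z)=\int_0^z|P(t)|^{-2/3}\,dt,\qquad\kappa=\frac1{R\,G(1)}.$$
The zeros of $P$ are simple, so $G$ is finite and continuous.

*Implementation.* Let $\Phi(g)=\|g\|^2g$. For independent copies of $Z_\ell$, the vector $\langle Z_\ell,Z_\ell'\rangle Z_\ell''$ has mean $\Phi(g_\ell)$ and second moment at most $\ell^3$. Let $r_i,r_i'$ be the rewards of single rollouts on fresh prompts. Then $\prod_{i<n}(r_i-i/n)(r_i'-i/n)$ has mean $P(J_1)^2$ and modulus at most one. Combining independent estimators gives a rule with mean (3), bounded second moment, and $3+3k+2(n-1)\le R$ rollouts.

*No stalling.* Put $b=|P(J_1)|^{2/3}$, so that $u=\Phi(\kappa g_1)-\Phi(-bg_k)$. The map $\Phi$ is the gradient of the strictly convex function $\|g\|^4/4$. Hence
$$\langle u,\kappa g_1+bg_k\rangle\ge0,\tag{6}$$
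with equality only if $\kappa g_1+bg_k=0$. Equality is impossible when some direction has positive inner product with both gradients. So the rule is non-stalling.

*Pass@1.* The field $u$ is Lipschitz, so a trajectory that meets a zero of $u$ is constant. Consider a nonconstant trajectory at a time when $P(J_1)=0$. Then $u=\kappa^3\Phi(g_1)\ne0$, and $\dot J_1=\kappa^3\|g_1\|^4>0$. Each level $i/n$ with $0<i<n$ is therefore met at most once and is crossed upward. This gives $\delta_1\le1/n\le6/R$.

*Pass@$k$.* Outside these finitely many times, $b>0$, and (6) gives
$$\frac d{dt}\big(J_k+\kappa G(J_1)\big)=\frac{\langle u,\kappa g_1+bg_k\rangle}b\ge0.$$
By continuity, $J_k+\kappa G(J_1)$ is nondecreasing along the entire trajectory. Hence $\delta_k\le\kappa G(1)=1/R$, and $\delta_1+\delta_k\le7/R$. ∎
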